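\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bio}{\boldsymbol{\iota}}
\newcommand{\brho}{\boldsymbol{\rho}}\newcommand{\bbeta}{\boldsymbol{\beta}}
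\newcommand{\bsig}{\boldsymbol{\sigma}}\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bom}{\boldsymbol{\omega}}\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bOm}{\boldsymbol{\Omega}}\newcommand{\bPhi}{\boldsymbol{\Phi}}
\allowdisplaybreaks

\begin{document}
\title{Age Distributions in Time-Varying Multi-Priority Queues Without State Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status streams that share an intermittent link are often served by strict non-preemptive priority, with one latest-only buffer per class. For $N$ classes with time-varying Poisson arrivals and exponential service, Karasakal, Li and Uysal obtained the mean Age of Information (AoI) and mean Peak AoI (PAoI) from a linear ordinary differential equation (ODE) of dimension $\Theta(N^22^N)$. We show that $O(N^2)$ kernels, linked by $2N+1$ linear Volterra equations, determine the \textit{full distributions} of both metrics, for \textit{arbitrary} class- and time-dependent laws of independent service times. For exponential service and periodic piecewise-polynomial rates with positive averages, this gives a deterministic algorithm for the moments in the periodic steady state. Its running time is polynomial in the input length (hence in $N$), the moment order, the number of bits of accuracy, and the product of the period with the summed peak rates. No exact linear ODE achieves such a reduction: for $N\ge2$ and almost all constant rates, a linear periodic ODE that reproduces the transient mean AoI of the top class has dimension at least $2^N-1$.
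\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
A satellite or aerial relay usually carries several status streams over a link that is usable only part of the time. The freshness of a stream is measured by its Age of Information (AoI), the age of the newest update that the monitor holds~\cite{kaul}, and by its Peak AoI (PAoI), the value of the AoI just before a delivery~\cite{costa}. A natural design ranks the streams by urgency and keeps only the newest waiting packet of each.

Karasakal, Li and Uysal~\cite{klu} analyzed this design for $N$ classes with Poisson arrivals, exponential service and periodic rates. Their main theorem gives a closed linear ODE for the mean AoI and mean PAoI of every class. It covers only means, and it needs memoryless service. It also records which buffers are full, so its dimension is $(2N+2)(1+N2^N)$, which exceeds $8\times10^8$ at $N=20$.

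The periodic steady state (PSS) poses a separate difficulty. In~\cite{klu} it is found by integrating the ODE period after period. Section~\ref{sec:slow} shows that the number of periods needed can grow like $(N-1)!$, even when all rates equal one. An efficient method must therefore avoid both the state space and the transient.

\subsection{Related Work}
For constant rates, the closest work is that of Xu and Gautam~\cite{xg}. They obtain the mean PAoI of this queue exactly for exponential service, from the full Markov chain and for small $N$. For general service they give upper bounds, which they evaluate when all classes share one service law. Closed forms for the mean AoI are known under preemptive priority with identical rates~\cite{maatouk}. Gamgam and Akar~\cite{gamgam} find stationary AoI distributions with per-source buffers under two other schedulers, using matrices whose size is exponential in $N$. The stochastic hybrid systems method of Yates~\cite{yates} gives ODEs for higher moments and transforms in Markovian models, again with one block per queue state. For time-varying rates, Xu, Wang and Gautam~\cite{xwg} treat the AoI distribution of the $M_t/G/1/1$ queue, which has no priorities.

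Several ingredients below are classical. Building busy periods one priority level at a time goes back to the completion-time method~\cite{gaver,jaiswal}, which also applies to finite sources. The first level of our recursion, in scalar and stationary form, appears in~\cite[Sec.~III-A]{xg}. Describing the age through successive visits to a single buffer is the approach of~\cite{xhg} for vacation models. We also use renovating events~\cite{borovkov}, Hankel ranks of linear systems~\cite{kailath}, and polynomial approximation on geometrically graded intervals~\cite{devore}.

Two steps are specific to the present problem. Under non-preemptive priority, the age of a class is correlated with the buffers of \textit{lower} classes, because these can block it. We carry this correlation through the levels in a small matrix. We then show that all the exponentially many transform arguments produced by the recursion lie on one interval, where the transforms can be compressed with controlled error.

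\subsection{Contributions}
\begin{enumerate}
\item \textbf{Exact distributions from $O(N^2)$ kernels.} Theorem~\ref{thm:main} gives the law of the AoI, jointly with the class in service, and the law of the PAoI. It allows arbitrary Poisson arrival rates and arbitrary laws for the independent service times. For constant rates and finite mean service times, Corollary~\ref{cor:peak} replaces the bounds of~\cite{xg} by an exact formula.
\item \textbf{Periodic steady state.} For periodic data with positive average arrival rates and a uniform tail condition on service, Theorem~\ref{thm:pss} constructs the PSS and gives explicit convergence bounds.
\item \textbf{A lower bound for ODE closures.} For $N\ge 2$, exponential service and almost all constant rates, an exact linear periodic ODE for the transient mean AoI of class~1 needs dimension at least $2^N-1$ (Theorem~\ref{thm:lower}).
\item \textbf{Computation in time polynomial in $N$.} For exponential service and piecewise-polynomial periodic rates with positive averages, Theorem~\ref{thm:alg} computes PSS moments and violation probabilities to $b$ bits. The time is polynomial in $b$, the input length, the moment order (or the threshold, counted in periods), and the period times the summed peak rates. For moments under constant rates, the last parameter disappears.
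\end{enumerate}

\section{Model and Formulation}
\subsection{System Model}
We use the queue of~\cite{klu} with more general inputs. Let $J(t)\in\{0,\ldots,N\}$ be the class in service, with $0$ meaning idle, and let $B(t)\in\{0,1\}^N$ mark the full buffers. We call $(J,B)$ the queue state. All paths are right-continuous.
\begin{itemize}
\item \textbf{Priority Discipline:} A service is never interrupted. At a completion, the server takes the packet from the full buffer of smallest index, or becomes idle if all buffers are empty.
\item \textbf{Buffer Management:} A packet that finds the server idle enters service. Otherwise it enters the buffer of its class and replaces any packet there.
\item \textbf{Arrivals:} The classes arrive as independent Poisson processes with locally integrable rates $\lambda_k(t)$. We write
\[
\Lambda_k(s,t)=\int_s^t\lambda_k(u)\,du,\qquad \varepsilon_k(s,t)=e^{-\Lambda_k(s,t)},\qquad \varepsilon=\prod_{k=1}^N\varepsilon_k .
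\]
\item \textbf{Service:} A class-$j$ service that starts at $s$ ends at a time with law $S_j(s,dt)$ on $(s,\infty]$, measurable in $s$. This time is drawn independently of the past and of the arrivals. We write $\bar S_j(s,t)=S_j(s,(t,\infty])$. \textit{Exponential service}, the case of~\cite{klu}, means $\bar S_j(s,t)=\exp(-\int_s^t\mu_j)$, where $\mu_j$ may vanish during outages.
\end{itemize}
Unless stated otherwise, the system starts idle at time $0$ with all ages zero.

\subsection{Age of Information}
Fix a class $i$. Let $U(t)$ be the generation time of the newest class-$i$ packet delivered by time $t$, with $U(0)=0$. The AoI is $\Delta_i(t)=t-U(t)$, and its mean is $\bar\Delta_i(t)$. The PAoI of a class-$i$ delivery at time $t$ is $t-U(t-)$.

\subsection{Auxiliary Age Statistics}
Let $\be=(1,0,\ldots,0)^\top\in\mathbb{R}^{m+1}$. An \textit{age statistic} is a row vector $\bxi(t,g)=\bv(g)\bX(g,t)$, defined for a current time $t$ and a generation time $g\le t$. Here $\bv$ and $\bX$ are measurable and locally bounded, and for $s\le u\le t$,
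\begin{equation}\label{eq:stat}
\bv(s)\be=1,\qquad \bX(s,t)\be=\be,\qquad \bX(s,s)=\bI,\qquad \bX(s,u)\bX(u,t)=\bX(s,t).
\end{equation}
The main examples are the following.
\begin{itemize}
\item \textbf{Distribution:} $\bX=\bI_2$ and $\bv(g)=(1,1\{g\ge u\})$. With $u=t-x$, the second entry of $\bxi(t,U(t))$ is $1\{\Delta_i(t)\le x\}$.
\item \textbf{Moments:} $\bv=\be^\top$, and $\bX$ is upper triangular with $X_{pr}(s,t)=\binom rp(t-s)^{r-p}$ for $0\le p\le r\le m$. Then $\bxi(t,U(t))=(1,\Delta_i(t),\ldots,\Delta_i(t)^m)$.
\end{itemize}
The quantities to be found are
\begin{equation}\label{eq:targets}
\by_j(t)=\E\bigl[\bxi(t,U(t));\,J(t)=j\bigr],\qquad
\bnu(\mathcal A)=\E\sum_{\text{class-$i$ deliveries }t\in \mathcal A}\bxi(t,U(t-)).
\end{equation}
The sum $\sum_{j=0}^N\by_j(t)$ is the expected statistic of the AoI. The density $d\bnu/d(\bnu\be)$ at $t$ is the expected statistic of the PAoI, given a delivery at $t$.

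\subsection{Kernel Formulation}
A \textit{kernel} $\bK(s,dt)$ is a matrix-valued measure on $(s,\infty)$ that depends measurably on $s$. Kernels, and row-vector measures $\brho$, compose by
\[
(\bK*\bK')(s,dt)=\int\bK(s,du)\bK'(u,dt),\qquad (\brho*\bK)(dt)=\int\brho(ds)\bK(s,dt).
\]
A measure or kernel is \textit{locally bounded} if its total variation on each bounded interval is finite, uniformly in $s$. Put
\begin{equation}\label{eq:w}
\bw(s,t)=\int_s^t\lambda_i(g)\,\varepsilon_i(g,t)\,\bxi(t,g)\,dg .
\end{equation}
This is the expected statistic of the last class-$i$ arrival in $(s,t]$, counted as zero if there is none. Finally, let
\[
\bGam_k(s,t)=\begin{cases}(1-\varepsilon_k(s,t))\bI,&k\ne i,\\ \be\,\bw(s,t),&k=i,\end{cases}
\qquad
\bR_k(s)=\begin{cases}\bI,&k\ne i,\\ \be\,\bv(s),&k=i.\end{cases}
\]

\section{Main Results}
\subsection{Governing Equations for the Age Distribution}
The scheduler looks at buffer $k$ only when buffers $1,\ldots,k-1$ are empty, and it leaves buffer $k$ empty each time it looks. The time until the next look does not depend on the class-$k$ arrivals in between. The buffers can therefore be eliminated one at a time. Sums over $j$ without limits run from $1$ to $N$.

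\begin{theorem}[Kernel Equations and Recovery of the Age Distributions]\label{thm:main}
Fix a class $i$ and an age statistic. For any arrival rates and service laws as in Section~II, the following system has a unique locally bounded solution.

\textbf{(i) Busy-period kernels.} Let $\bC_0^j(s,dt)=S_j(s,dt)\bX(s,t)$. For $k=1,\ldots,N$ and every class $j$,
\begin{gather}
\bE_k^j(s,dt)=\varepsilon_k(s,t)\,\bC_{k-1}^j(s,dt),\qquad
\bF_k^j(s,dt)=\bC_{k-1}^j(s,dt)\,\bGam_k(s,t),\label{eq:EF}\\
\bC_k^j=\bE_k^j+\bF_k^j*\bC_k^k .\label{eq:up}
\end{gather}

\textbf{(ii) Idle state.} With $\bio_j(ds)=\lambda_j(s)\by_0(s)\bR_j(s)\,ds$,
\begin{equation}\label{eq:idle}
\by_0(t)=\varepsilon(0,t)\bxi(t,0)+\sum_j\int_{[0,t]}(\bio_j*\bC_N^j)(du)\,\varepsilon(u,t)\bX(u,t).
\end{equation}

\textbf{(iii) Service starts.} For $k=N,\ldots,1$, with $\bbeta_k^j=\bio_j+1\{j\ge k\}\brho_j$,
\begin{equation}\label{eq:down}
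\brho_k=\sum_j\bbeta_k^j*\bF_k^j .
\end{equation}
The function $\by_0$ in this solution is the one defined in \eqref{eq:targets}. The other quantities in \eqref{eq:targets} are
\begin{equation}\label{eq:out}
\by_k(t)=\int_{[0,t]}\bsig_k(ds)\,\bar S_k(s,t)\bX(s,t),\qquad \bnu=\bsig_i*\bC_0^i,
\end{equation}
where
\begin{equation}\label{eq:sigma}
\bsig_k(ds)=\lambda_k(s)\by_0(s)\,ds+\sum_j\bigl(\bbeta_k^j*(\bC_{k-1}^j-\bE_k^j)\bigr)(ds).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The kernel $\bC_k^j$ describes the time from the start of a class-$j$ service until a completion finds buffers $1,\ldots,k$ empty. The two terms of \eqref{eq:up} correspond to finding buffer $k$ empty or full at the first look. The measures $\bio_j$ and $\brho_j$ count class-$j$ services that start from the idle state and from the buffer.

Taken in the stated order, each equation is linear in its unknown. Only $2N+1$ of them are implicit: \eqref{eq:up} with $j=k$, \eqref{eq:idle}, and \eqref{eq:down}. For the mean, or for one value of the distribution function, all matrices are $2\times2$. With exponential service, \eqref{eq:out} gives $\bnu(dt)=\mu_i(t)\by_i(t)\,dt$, so the PAoI at $t$ has the law of $\Delta_i(t)$ given $J(t)=i$. The moment statistic with $m=1$ then returns the two metrics of \cite[Thm.~1]{klu}.

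For time-invariant data the compositions are convolutions. Let $c_0^j(\theta)$ be the Laplace transform of the class-$j$ service time. The top-left entry of \eqref{eq:up} becomes
\begin{equation}\label{eq:scalar}
c_k^j(\theta)=c_{k-1}^j(\theta+\lambda_k)+\bigl[c_{k-1}^j(\theta)-c_{k-1}^j(\theta+\lambda_k)\bigr]c_k^k(\theta).
\end{equation}

\begin{corollary}[Mean PAoI for General Service]\label{cor:peak}
Let the rates $\lambda_j>0$ be constant, and let the class-$j$ service times be i.i.d.\ and positive, with finite mean $\bar s_j$. Define, for $k=N,\ldots,1$,
\begin{equation}\label{eq:nk}
n_k=\frac{1}{c_{k-1}^k(\lambda_k)}\sum_j\bigl(\lambda_j+1\{j>k\}n_j\bigr)\bigl(1-c_{k-1}^j(\lambda_k)\bigr).
\end{equation}
The long-run average PAoI of class $i$ is
\[
\bar s_i+\frac{1}{\lambda_i+n_i}\Bigl[1+\sum_j(\lambda_j+n_j)\bar s_j+\frac{n_i}{\lambda_i}
+\sum_j\bigl(\lambda_j+1\{j\ge i\}n_j\bigr)(c_{i-1}^j)'(\lambda_i)\Bigr].
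\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:peak}.
\end{proof}

\subsection{Convergence to the Periodic Steady State}
We say that \textit{condition (P)} holds if the rates $\lambda_k$ and the laws $S_j$ are invariant under a time shift by $T$, every $\ell_k=\Lambda_k(0,T)$ is positive, and for some $\delta\in(0,1)$,
\begin{equation}\label{eq:P}
\bar S_j(s,t+T)\le(1-\delta)\bar S_j(s,t)\qquad\text{for all $j$ and $s\le t$.}
\end{equation}
Here $T$ may be any multiple of the physical period. Put
\[
\kappa=\bigl(\delta e^{-(\ell_1+\cdots+\ell_N)}\bigr)^{N+1},\qquad
\gamma=\frac1{2T}\min\Bigl\{\frac{\kappa}{N+1},\ell_1,\ldots,\ell_N\Bigr\}.
\]

\begin{theorem}[Periodic Steady State with Explicit Bounds]\label{thm:pss}
Under (P), there is a version $(J^\star,B^\star,\Delta^\star)$ of the system on the whole time axis whose law is invariant under a shift by $T$. It satisfies $\Pp\{\Delta_i^\star(t)\ge x\}\le11e^{-\gamma x}$. A system started at time $0$ in any state can be coupled with it so that
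\begin{equation}\label{eq:couple}
\Pp\bigl\{(J,B,\Delta_i)(t)\ne(J^\star,B^\star,\Delta_i^\star)(t)\bigr\}\le11e^{-\gamma t}.
\end{equation}
For the idle start with zero ages, every $j\in\{0,\ldots,N\}$ and every integer $r\ge1$,
\begin{equation}\label{eq:momconv}
\bigl|\E[\Delta_i(t)^r;J(t)=j]-\E[\Delta_i^\star(t)^r;J^\star(t)=j]\bigr|\le22\,(2r/\gamma)^re^{-\gamma t/2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pss}.
\end{proof}

By \eqref{eq:couple}, the periodic law of $(J,B,\Delta_i)(t)$ is unique. For exponential service with periodic rates, (P) says that every $\lambda_k$ and $\mu_k$ has a positive integral over a period. This is also necessary, since otherwise some age grows without bound. The convergence result \cite[Thm.~2]{klu} does not state this condition, and its proof uses strictly negative column sums that in fact vanish during outages. We do not rely on it.

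\subsection{The Size of Exact ODE Closures}
One might hope that a better choice of moments would shrink the ODE of~\cite{klu} to polynomial size. This is impossible, even for the class of highest priority.

\begin{theorem}[Exact Linear Closures Are Exponentially Large]\label{thm:lower}
Let $N\ge2$ and $T>0$, and let service be exponential. The following holds for Lebesgue-almost every vector of constant rates in $(0,\infty)^{2N}$. Suppose that $\bx(t)\in\mathbb{R}^D$ satisfies
\[
\dot\bx(t)=\bA(t)\bx(t)+\mathbf b(t),\qquad \bar\Delta_1(t)=\mathbf c(t)\bx(t)+c_0(t),\qquad t\ge0,
\]
where $\bA,\mathbf b,\mathbf c,c_0$ are $T$-periodic and $\bA,\mathbf b$ are locally integrable. Then $D\ge2^N-1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The dimension in~\cite{klu} is thus within a factor $O(N^2)$ of the best possible among exact linear ODEs. The saving in Theorem~\ref{thm:main} comes from using unknowns with two time arguments.

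\section{Numerical Solution}
We now turn Theorem~\ref{thm:main} into an algorithm for the PSS of the model in~\cite{klu}. Service is exponential and $T$ is rational. The rates $\lambda_k,\mu_k$ are nonnegative $T$-periodic piecewise polynomials, each with a positive integral over a period. They are given by listing their breakpoints and all their coefficients, which are rational. The input also contains a class $i$, a rational time $t$, integers $m,b\ge1$, a rational threshold $x\in[0,mT)$, and an integer
\[
H\ \ge\ T\sum_{k=1}^N\bigl(\sup\lambda_k+\sup\mu_k\bigr).
\]
Let $L$ be the bit length of the input. In particular $L\ge N$.

\begin{theorem}[Computation of the Periodic Steady State]\label{thm:alg}
For such inputs, a deterministic algorithm computes
\[
\E[\Delta_i^\star(t)^r],\qquad \E[\Delta_i^\star(t)^r\mid J^\star(t)=i]\qquad(1\le r\le m)
\]
and
\[
\Pp\{\Delta_i^\star(t)>x\},\qquad \Pp\{\Delta_i^\star(t)>x\mid J^\star(t)=i\},
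\]
each with absolute error at most $2^{-b}$, in a number of bit operations polynomial in $L$, $H$, $m$ and $b$. If the rates are constant, the stationary moments of the AoI and PAoI are computed in time polynomial in $L$, $m$ and $b$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

The algorithm folds each kernel onto one period, with a variable $z$ that counts the periods crossed. Multiplication by $\varepsilon_k$ then rescales $z$ by $e^{-\ell_k}$. Expanding the recursion would visit up to $2^N$ values of $z$, so we store each kernel as a piecewise polynomial in $z$ and the two phases. The PSS is read off at $z=1-2^{-h}$. This averages over about $2^h$ periods, yet needs only $4h$ intervals in $z$.

\section{Worked Examples}
In this section service is exponential and all rates equal one.

\subsection{One and Two Classes}
Take $i=1$ and the moment statistic with $m=1$. The kernels do not depend on $j$, and \eqref{eq:up} gives the total masses
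\[
\int\bC_1^j(s,dt)=\begin{pmatrix}1&3/4\\0&1/2\end{pmatrix},\qquad
\int\bC_2^j(s,dt)=\begin{pmatrix}1&59/60\\0&2/5\end{pmatrix}.
\]
For $N=1$, the long-run form of \eqref{eq:idle}--\eqref{eq:sigma} gives mean AoI $29/12$ and mean PAoI $11/4$. These are the known values for the $M/M/1/2^*$ queue~\cite{costa}. For $N=2$ it gives $\by_0(\infty)=(1/11,\,89/528)$ and $\bar\Delta_1(\infty)=1495/528$. The moment balance equations of the five-state chain (idle, or busy with one of four buffer patterns), together with \eqref{eq:odes} below, give the same numbers.

\subsection{Many Classes}\label{sec:slow}
Let $n=N-1$. Let $w_r$ be the stationary probability that the server is busy and exactly $r$ of the first $n$ buffers are full. Balancing the flows between $r$ and $r+1$ gives $(n-r)w_r=w_{r+1}$, so $w_0\le1/n!$. The last completion before any class-$N$ service finds these buffers empty. Class $N$ is therefore delivered at rate at most $1/n!$, and $\Pp\{\Delta_N^\star\le x\}\le x/n!$. Hence
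\[
\E[\Delta_N^\star]\ge(N-1)!/2 .
\]

\subsection{Discussion}
From a start with zero ages, $\Delta_N(t)\le t$. In the last example, forward integration or simulation from that start needs at least $(N-1)!/(4T)$ periods to come within a factor of two of the answer. The same holds for the relaxed iteration of~\cite{klu}, whose iterates are convex combinations of the states after whole periods. Theorem~\ref{thm:alg} handles this example in time polynomial in $N$ and $b$.

The results have limits. Theorem~\ref{thm:alg} is proved only for exponential service, and its bound is polynomial in $H$ rather than in $\log H$. We have not optimized its exponent or implemented it. Theorem~\ref{thm:lower} concerns exact linear descriptions of the transient, and says nothing about approximate or nonlinear ones.

\section{Conclusion}
In the time-varying priority queue with Poisson arrivals and latest-only buffers, $O(N^2)$ kernels determine the AoI and PAoI distributions for general service laws. For exponential service and piecewise-polynomial periodic rates, they yield the PSS in time polynomial in the parameters of Theorem~\ref{thm:alg}, although exact linear ODEs generically have exponential size. Removing the dependence on $H$, and extending the running-time bound to general service, remain open.

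\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We define each unknown as an expectation, verify the equations, and then prove uniqueness. Almost surely, a bounded interval contains finitely many events, and no arrival coincides with another arrival or with a completion. Service starts are stopping times. Given the past at such a time, the later arrivals and service draws have their original laws.

\subsection{Path Matrices}
Let $G(t)$ be the generation time of the newest class-$i$ packet that has \textit{entered service} by time $t$, with $G(0)=0$. Then $U=G$ while the server is idle. If a service starts at $\tau$, then $U$ equals $G(\tau-)$ from $\tau$ until that service ends.

Let $\bW(s,t)=\bX(s,t)$ if no class-$i$ packet enters service in $(s,t]$, and let $\bW(s,t)=\be\,\bxi(t,G(t))$ otherwise. Define $\bW^\circ(s,t)$ in the same way, with the open interval $(s,t)$ and with $G(t-)$. By \eqref{eq:stat}, for $s<u<t$,
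\begin{align}
\bxi(t,G(t))&=\bxi(s,G(s))\bW(s,t),& \bW(s,t)&=\bW(s,u)\bW(u,t),\label{eq:W1}\\
\bxi(t,G(t-))&=\bxi(s,G(s))\bW^\circ(s,t),& \bW^\circ(s,t)&=\bW(s,u)\bW^\circ(u,t).\label{eq:W2}
\end{align}

\subsection{Busy-Period Kernels}
Call a completion \textit{$k$-clear} if it finds buffers $1,\ldots,k$ empty. Every completion is $0$-clear. Suppose that a class-$j$ service starts at $s$ and that buffers $1,\ldots,k$ are empty just afterwards. Let $\tau_k\le\infty$ be the first $k$-clear completion after $s$. We call $[s,\tau_k)$ a \textit{$k$-excursion of type $j$}, and define
\[
\bC_k^j(s,dt)=\E[\bW^\circ(s,\tau_k);\ \tau_k\in dt].
\]
After its first service, a $k$-excursion serves only packets of classes $1,\ldots,k$ that arrived after $s$. So $(\tau_k,\bW^\circ(s,\tau_k))$ is a function of those arrivals and of the service draws. It does not depend on the other buffers, and it is independent of the arrivals of classes $k+1,\ldots,N$. Moreover $\bW^\circ(s,\tau_k)=\bX(s,\tau_k)$ when $k<i$. In particular, $\bC_0^j$ is as stated.

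Let $k\ge1$ and $\tau=\tau_{k-1}$. The completion at $\tau$ finds buffer $k$ empty exactly when class $k$ had no arrival in $(s,\tau)$. By the independence just noted, at level $k-1$,
\begin{equation}\label{eq:Eprob}
\E[\bW^\circ(s,\tau);\ \tau\in dt,\ \text{buffer $k$ empty}]=\bE_k^j(s,dt).
\end{equation}
We claim that also
\begin{equation}\label{eq:Fprob}
\E[\bW(s,\tau);\ \tau\in dt,\ \text{buffer $k$ full}]=\bF_k^j(s,dt).
\end{equation}
On this event, class $k$ enters service at $\tau$. If $k\ne i$, then $\bW(s,\tau)=\bW^\circ(s,\tau)$, and \eqref{eq:Fprob} follows from \eqref{eq:Eprob}. If $k=i$, then $\bW(s,\tau)=\be\,\bxi(\tau,g)$, where $g$ is the last class-$i$ arrival before $\tau$. Since $\tau$ is independent of these arrivals, the left side of \eqref{eq:Fprob} is $\Pp\{\tau\in dt\}\,\be\,\bw(s,t)$. This equals $\bC_{i-1}^j(s,dt)\,\be\,\bw(s,t)$ because $\bX\be=\be$.

If buffer $k$ is empty at $\tau$, then $\tau_k=\tau$. Otherwise a $k$-excursion of type $k$ begins at $\tau$ and ends at $\tau_k$. Conditioning on the past at $\tau$ and using \eqref{eq:W2} gives \eqref{eq:up}.

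\subsection{Idle State}
Define $\by_0$ by \eqref{eq:targets}. Let $\bio_j$ and $\brho_j$ be the mean measures of the class-$j$ service starts $s$ from the idle state and from the buffer, each start weighted by $\bxi(s,G(s))$. A class-$j$ arrival to an idle server multiplies this weight by $\bR_j(s)$. The compensation formula for Poisson arrivals therefore gives $\bio_j(ds)=\lambda_j(s)\by_0(s)\bR_j(s)\,ds$.

A busy period is an $N$-excursion that starts from the idle state. The server is idle at $t$ in two disjoint cases. Either nothing has arrived by time $t$, or a unique busy period ended at some $u\le t$ and nothing arrived in $(u,t]$. Summing over busy periods and using \eqref{eq:W2} gives \eqref{eq:idle}.

\subsection{Service Starts and Recovery of the Metrics}
Cut every busy period at its $(k-1)$-clear completions. The pieces begin precisely at the starts from the idle state and at the buffer starts of classes $j\ge k$. Just after each such start, buffers $1,\ldots,k$ are all empty. So the pieces are $(k-1)$-excursions to which \eqref{eq:Eprob} and \eqref{eq:Fprob} apply, and those of type $j$ have the weighted start measure $\bbeta_k^j$.

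A class-$k$ packet enters service from its buffer exactly when a piece ends with buffer $k$ full. Summing \eqref{eq:Fprob} over the pieces and using \eqref{eq:W1} gives \eqref{eq:down}.

Now weight every class-$k$ service start $\tau$ by $\bxi(\tau,G(\tau-))=\bxi(\tau,U(\tau))$ instead. Starts from the idle state contribute $\lambda_k(s)\by_0(s)\,ds$. By \eqref{eq:W2} and \eqref{eq:Eprob}, pieces of type $j$ contribute $\bbeta_k^j*(\bC_{k-1}^j-\bE_k^j)$. The resulting mean measure is thus $\bsig_k$. During a service $U$ is constant, and the end of the service is drawn from $S_k(\tau,\cdot)$ independently of the weight. This gives both formulas in \eqref{eq:out}.

\subsection{Uniqueness}
Work on a bounded interval $[0,t_1]$. All weights are bounded there, and there are no more services than arrivals. Hence the objects defined above are locally bounded.

We compare another solution with them, one unknown at a time in the stated order. For some constant $M$, the variation of $\bF_k^k$ is at most $M\Lambda_k(s,t)\,\Pp\{\tau_{k-1}\in dt\}$. By the inequality of arithmetic and geometric means, the $n$-fold composition of $\bF_k^k$ has total variation at most $(M\Lambda_k(0,t_1)/n)^n$, which tends to zero. The difference $\bY$ of two solutions of \eqref{eq:up} with $j=k$ satisfies $\bY=\bF_k^k*\bY$. For \eqref{eq:down} it satisfies $\bY=\bY*\bF_k^k$. In both cases, iterating gives $\bY=0$. For \eqref{eq:idle}, the difference satisfies $\|\bY(t)\|\le M\int_0^t\sum_j\lambda_j(s)\|\bY(s)\|\,ds$, so it vanishes by Gr\"onwall's inequality. The other equations are explicit.\hfill$\square$

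\section{Proof of Corollary~\ref{cor:peak}}\label{app:peak}
By induction, \eqref{eq:scalar} gives $c_k^j(0)=1$, so all excursions are finite almost surely. The queue regenerates at the end of each busy period. Let $\lambda=\sum_j\lambda_j$, and let $n_k/\lambda$ be the mean number of class-$k$ buffer starts per cycle.

A cycle contains on average $(\lambda_j+1\{j>k\}n_j)/\lambda$ of the $k$-excursions of type $j$ obtained by cutting at $k$-clear completions. Each contains a class-$k$ buffer start with probability $1-c_{k-1}^j(\lambda_k)$. Each such start is the last one in its excursion with probability $c_{k-1}^k(\lambda_k)>0$. This proves \eqref{eq:nk}, and shows that $n_k$ is finite.

The mean cycle length is $[1+\sum_j(\lambda_j+n_j)\bar s_j]/\lambda$, and the mean number of class-$i$ deliveries per cycle is $(\lambda_i+n_i)/\lambda$. Cut the busy period at its $(i-1)$-clear completions. A piece of length $\tau$ contributes, on average,
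\[
\int_0^\tau u\,\lambda_ie^{-\lambda_iu}\,du=\frac{1-e^{-\lambda_i\tau}}{\lambda_i}-\tau e^{-\lambda_i\tau}
\]
to the total waiting time of delivered class-$i$ packets. Summing over the pieces and using \eqref{eq:nk}, we find that this total has mean $[n_i/\lambda_i+\sum_j(\lambda_j+1\{j\ge i\}n_j)(c_{i-1}^j)'(\lambda_i)]/\lambda$ per cycle. A peak equals the time since the previous delivery plus the waiting and service times of the previously delivered packet. The renewal-reward theorem gives the formula.\hfill$\square$

\section{Proof of Theorem~\ref{thm:pss}}\label{app:pss}
We use renovating events~\cite{borovkov}. Drive all copies of the system by the same arrival processes on $\mathbb{R}$ and the same independent uniform variables $V_{n,r}$, $n\in\mathbb{Z}$, $r\ge0$. The $r$-th service that starts in $(nT,(n+1)T]$ draws its end time by the quantile transform of $V_{n,r}$. If a service is in progress at time $nT$, its end time is redrawn by the quantile transform of $V_{n,0}$, from its law conditioned to exceed $nT$. Redrawing does not change the law of the system. By \eqref{eq:P}, if $V_{n,0}\le\delta$, that service ends by time $(n+1)T$.

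Split the time axis into blocks of $N+1$ periods. Call a block \textit{flushing} if it has no arrivals and $V_{n,0}\le\delta$ in each of its periods. Blocks are flushing independently, with probability $\kappa$. The system holds at most $N+1$ packets, so every copy started before a flushing block is idle at its end.

Let $\mathcal F(t,x)$ be the event that class $i$ has an arrival in $(t-x,t-x/2]$ and that $[t-x/2,t]$ contains a flushing block. The latter interval contains at least $x/(2(N+1)T)-2$ whole blocks. Since $2\gamma T\le\min\{1,\ell_i\}$,
\[
1-\Pp\{\mathcal F(t,x)\}\le e^{-\ell_i\lfloor x/(2T)\rfloor}+e^{2}e^{-\kappa x/(2(N+1)T)}\le(e+e^2)e^{-\gamma x}\le11e^{-\gamma x}.
\]
On $\mathcal F(t,x)$, every copy started at or before $t-x$ is idle at the end of the flushing block. At that time it has delivered the latest class-$i$ arrival, which is later than $t-x$. All these copies therefore have the same $(J,B,\Delta_i)$ from then on, and $\Delta_i(t)<x$.

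Start an idle copy at time $-nT$ and let $n\to\infty$. By the previous paragraph, its path on any half-line $[t,\infty)$ is almost surely independent of $n$ for large $n$. The limit defines the starred system. Its law is periodic because the construction commutes with a shift by $T$. The tail bound follows from $\mathcal F(t,x)$, and \eqref{eq:couple} follows from $\mathcal F(t,t)$.

For the start with zero ages, $\Delta_i(t)\le t$, so $\Delta_i(t)$ obeys the same tail bound for all $x$. Both $\Delta_i(t)$ and $\Delta_i^\star(t)$ thus have $2r$-th moment at most $11\,(2r)!\,\gamma^{-2r}\le 11(2r/\gamma)^{2r}$. The Cauchy--Schwarz inequality and \eqref{eq:couple} give \eqref{eq:momconv}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For an exponential polynomial $f$, let $\ord f$ be the dimension of the span of $f,f',f'',\ldots$. It equals the number of poles of the Laplace transform of $f$, counted with multiplicity, and it equals the rank of the Hankel matrix $(f^{(p+r)}(0))_{p,r\ge0}$~\cite{kailath}.

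Put $\varphi(t)=\E[\Delta_1(t);J(t)=0]$. By \cite[Thm.~1]{klu}, $\bar\Delta_1$ and $\varphi$ are fixed linear outputs of a finite linear ODE whose coefficient matrix is affine in the rates. So they are exponential polynomials. Their values at fixed times, and their derivatives at $0$, are analytic in the rates.

\subsection{Reduction to One Rate Vector}
Let $a_n=\bar\Delta_1((n+1)T)-\bar\Delta_1(nT)$. If a representation of dimension $D$ exists and $\boldsymbol\Psi$ is its monodromy matrix, then $a_n=\mathbf c(0)\boldsymbol\Psi^n(\bx(T)-\bx(0))$. The Hankel matrix $(a_{p+r})$ then has rank at most $D$. Its minors are analytic in the rates, and a nonzero analytic function vanishes only on a null set. It therefore suffices to find one positive rate vector for which this rank is at least $2^N-1$.

In turn, it suffices to find one with $\ord\bar\Delta_1'\ge2^N-1$. To see this, take a minimal realization $\bar\Delta_1'(t)=\mathbf u^\top e^{\bK t}\mathbf u'$. Multiplying all rates by $h/T$ changes $a_n$ into a nonzero constant times
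\[
\mathbf u^\top(e^{\bK h})^n\Bigl(\int_0^he^{\bK t}dt\Bigr)\mathbf u' .
\]
For small $h>0$, the matrix $\bK$ is a polynomial in $e^{\bK h}$, and the integral is invertible and commutes with $\bK$. This realization of $(a_n)$ is then controllable and observable, so its Hankel rank is $\ord\bar\Delta_1'$.

\subsection{From the Mean Age to the Idle Probability}
Take all service rates equal to $\mu$, and let $g(t)=\E[t-G(t)]$, with $G$ as in Appendix~\ref{app:main} for $i=1$. Let $A(t)$ be the time since the last class-1 arrival, or since time $0$ if there has been none. Its mean is $(1-e^{-\lambda_1t})/\lambda_1$.

Every completion resets $\Delta_1$ to $t-G(t-)$ and resets $t-G$ to $A$. While the server is idle, $\Delta_1=t-G=A$, and a class-1 arrival resets $t-G$ to zero. Hence
\begin{equation}\label{eq:odes}
\bar\Delta_1'=1-\mu(\bar\Delta_1-g),\qquad
g'=1-\mu\Bigl(g-\frac{1-e^{-\lambda_1t}}{\lambda_1}\Bigr)-\lambda_1\varphi .
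\end{equation}
Differentiating shows that $\varphi'$ is a linear combination of $e^{-\lambda_1t}$, $\bar\Delta_1'$ and derivatives of $\bar\Delta_1'$. So $\ord\bar\Delta_1'\ge\ord\varphi-2$ whenever $\lambda_1>0$.

A nonzero Hankel minor of $\varphi$ at $\lambda_1=0$ stays nonzero for small $\lambda_1>0$. It therefore suffices to obtain $\ord\varphi\ge2^N+1$ at $\lambda_1=0$. There $\varphi(t)=t\,p_0(t)$, where $p_0$ is the idle probability of the system formed by the other $n=N-1$ classes.

\subsection{Counting Poles}
Rename the remaining arrival rates $\lambda_1,\ldots,\lambda_n$, and let $\lambda$ be their sum. In \eqref{eq:scalar}, $c_k^j$ does not depend on $j$. It equals $P_k/Q_k$ inverted, that is $c_k^j=Q_k/P_k$, where $P_0=\theta+\mu$, $Q_0=\mu$, and
\begin{equation}\label{eq:PQ}
Q_k=Q_{k-1}^+P_{k-1},\qquad P_k-Q_k=P_{k-1}^+(P_{k-1}-Q_{k-1}).
\end{equation}
Here the superscript $+$ denotes the shift $\theta\mapsto\theta+\lambda_k$. By induction, $P_k$ is monic of degree $2^k$, and $Q_k$ has smaller degree. By \eqref{eq:idle}, the Laplace transform of $p_0$ is
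\begin{equation}\label{eq:p0}
\frac{P_n}{(\theta+\lambda)P_n-\lambda Q_n}.
\end{equation}
At $\mu=0$ the denominator is $(\theta+\lambda)\prod_{\mathcal S\subseteq\{1,\ldots,n\}}(\theta+\sum_{k\in \mathcal S}\lambda_k)$. If the subset sums are distinct, it has $2^n$ distinct roots. By continuity of roots, there are $\mu>0$ and an open box of positive arrival rates on which the denominator has at least $2^n$ distinct roots.

We choose $\lambda_1,\ldots,\lambda_n$ in this box, one after another, so that $P_k$ and $Q_k$ stay coprime. Suppose that $P_{k-1}$ and $Q_{k-1}$ are coprime. By \eqref{eq:PQ}, a common root of $P_k$ and $Q_k$ is a common root of $P_{k-1}^+$ and $P_{k-1}$, or of $Q_{k-1}^+$ and $P_{k-1}-Q_{k-1}$. These polynomials are nonzero, so this happens for only finitely many values of $\lambda_k$, which we avoid.

The fraction \eqref{eq:p0} is now reduced. It has $2^n+1$ poles with multiplicity, at $2^n$ or more distinct points. Multiplying $p_0$ by $t$ raises the order of each pole by one. Thus $\ord\varphi\ge2^n+1+2^n=2^N+1$.\hfill$\square$

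\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
Call a number \textit{moderate} if it is at most $2^{\Pi(L,H,m,b)}$ for a fixed polynomial $\Pi$. The letter $M$ denotes moderate numbers, which may change from line to line. They never depend on the working degree $d$ introduced below.

\subsection{Reduction to a Discounted Sum}
Rescale time so that $T=1$. This changes the required accuracy by a moderate factor. For the moments we use the moment statistic, and we take $t\in[0,1)$ by periodicity.

For the probabilities, shift the time origin so that $t-x$ is an integer and $t\in[0,1)$. Use the statistic
\[
\bv=(1,1,0,\ldots,0),\qquad \bX(s,t)=\operatorname{diag}\bigl(1,\mathbf Z^{\lfloor t\rfloor-\lfloor s\rfloor}\bigr),
\]
where $\mathbf Z$ is the $m\times m$ matrix with ones just above the diagonal and zeros elsewhere. For $1\le r\le m$, entry $r$ of $\bxi(t,g)$ is $1\{\lfloor t\rfloor-\lfloor g\rfloor=r-1\}$. At the times $t+n$, the entries $1,\ldots,\lfloor x\rfloor+1$ add up to $1\{\Delta_i\le x\}$.

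In both cases $\bv$ is constant, $\bX$ is invariant under integer shifts, and all entries are nonnegative. Also, for every row vector $\bx$,
\begin{equation}\label{eq:growth}
\|\bx\bX(s,t)\|_\infty\le(1+t-s)^m\|\bx\|_\infty,\qquad \|(\bx\be)\bv\|_\infty\le\|\bx\|_\infty .
\end{equation}

The integrals of the rates over a period are positive rationals of polynomial bit length, and their sum is at most $H$. So (P) holds with $\delta=1-\exp(-\min_j\int_0^1\mu_j)$, and $1/\kappa$ and $1/\gamma$ are moderate. Let $\by_j^\star$ be the PSS version of $\by_j$. By Theorem~\ref{thm:pss}, $\|\by_j^\star(t)\|\le M$ and $\|\by_j(t+n)-\by_j^\star(t)\|\le Me^{-\gamma n/2}$. With $z_*=1-2^{-h}$, it follows that
\begin{equation}\label{eq:abel}
\Bigl\|(1-z_*)\sum_{n\ge0}z_*^n\,\by_j(t+n)-\by_j^\star(t)\Bigr\|\le\frac{M\,2^{-h}}{1-e^{-\gamma/2}},
\end{equation}
where this $M$ does not depend on $h$.

The PSS is idle at time $-1$ with probability at least $\kappa$. Given this, with probability at least $\ell_ie^{-4H}$ there is exactly one arrival in $(-1,t]$, it has class $i$, and it is still in service at $t$. Hence $1/\Pp\{J^\star(t)=i\}$ is moderate.

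All outputs can therefore be obtained from the vectors $\by_j^\star(t)$, known to within the reciprocal of a moderate number. Fix a polynomially bounded $h$ that makes \eqref{eq:abel} small enough. Then $1/(1-z_*)$ is moderate. It remains to compute the discounted sums in \eqref{eq:abel} to the same accuracy.

\subsection{Folding the Equations}
All measures and kernels in Theorem~\ref{thm:main} now have densities, which we denote by the same letters. Two-time functions are extended by zero to $t<s$. For $z\in[0,z_*]$ and $s,t\in[0,1)$, define
\[
\widehat\bK(z;s,t)=\sum_{n\ge0}z^n\bK(s,t+n),\qquad \widehat\by(z;t)=\sum_{n\ge0}z^n\by(t+n).
\]
We regard $\widehat\by$ as a function of $(z,s,t)$ that is constant in $s$. Events occur at rate at most $H$. So by \eqref{eq:growth} and Appendix~\ref{app:main}, the $n$-th coefficient of each folded unknown is at most $M(n+2)^m$. The folded unknowns are thus bounded by $M$ and are $M$-Lipschitz in $z$. The same holds for $\widehat\bX$.

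By periodicity, folding commutes with multiplication by a periodic function of $s$ or of $t$. It turns $*$ into
\[
(\bA\star\bB)(z;s,t)=\int_0^1\bA(z;s,u)\bB(z;u,t)\,du .
\]
If $f$ is one of $\lambda_k$, $\mu_k$ or $\sum_k\lambda_k$, then folding turns $e^{-\int_s^tf}\,\bK(s,t)$ into
\begin{equation}\label{eq:damp}
e^{\int_0^sf-\int_0^tf}\ \widehat\bK(qz;s,t),\qquad q=e^{-\int_0^1f}.
\end{equation}
To fold $\bF_i^j$, let $\bom(t)=\bw(-\infty,t)$, which is periodic. Since $\bw(s,t)=\bom(t)-\varepsilon_i(s,t)\bom(s)\bX(s,t)$, and $\bC_{i-1}^j(s,t)$ is a scalar multiple of $\bX(s,t)$,
\begin{equation}\label{eq:Ffold}
\bF_i^j(s,t)=\bC_{i-1}^j(s,t)\,\be\,\bom(t)-\be\,\bom(s)\,\bE_i^j(s,t).
\end{equation}
For $t\in[0,1)$ we have the explicit formula
\[
\bom(t)=\int_0^1\lambda_i(g)\,e^{\Lambda_i(0,g)-\Lambda_i(0,t)}\,\bv\,\widehat\bX(e^{-\ell_i};g,t)\,dg .
\]

We call the following functions \textit{primitives}: the rates, the exponentials in \eqref{eq:damp}, $\widehat\bX$, its restriction to $s=0$, and $\bom$. There are $N_0=N^2+N+1$ unknowns, namely $\widehat\bC_k^j$ for $k\ge1$, $\widehat\by_0$, and $\widehat\brho_k$. We take them in the order of Theorem~\ref{thm:main}, with $j=k$ first at level $k$. Each then solves an equation
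\begin{equation}\label{eq:stage}
\bY=\bA+\bB\star\bY\qquad\text{or}\qquad\bY=\bA+\bY\star\bB .
\end{equation}
Here $\bA$ and $\bB$ are sums of $O(N)$ terms. Each term is built from primitives and earlier unknowns by a bounded number of products, compositions $\star$, and substitutions $z\mapsto qz$. By \eqref{eq:out} and \eqref{eq:sigma}, the outputs $\widehat\by_k$ are built from the unknowns in the same way.

\begin{lemma}[Resolvent Bound]\label{lem:res}
In each equation \eqref{eq:stage}, $\bB$ is nonnegative and $\bOm=\sum_{n\ge1}\bB^{\star n}$ is bounded by $M$.
\end{lemma}
\begin{proof}
There are three cases. If $\bB=0$, there is nothing to prove.

If $\bB=\widehat\bF_k^k$, then $\bOm$ is the fold of $\sum_n(\bF_k^k)^{*n}$. By \eqref{eq:W1} and \eqref{eq:Fprob}, this sum is the density of class-$k$ buffer starts inside a $k$-excursion of type $k$ begun at $s$, weighted by $\bW(s,t)$. Completions occur at rate at most $H$, so by \eqref{eq:growth} its entries are at most $H(1+t-s)^m$.

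In the idle equation, $\bOm$ is the fold of
\[
\sum_j\lambda_j(s)\bR_j\,\E[\bW(s,t);J(t)=0\mid\text{a busy period of type $j$ starts at $s$}],
\]
because the $n$-th term accounts for the $n$-th idle period after $s$. Its entries obey the same bound. Finally, $H\sum_nz_*^n(n+2)^m$ is moderate.
\end{proof}

\subsection{Polynomial Approximation}
The \textit{disc} of an interval is the complex disc with the same center and with radius twice the length of the interval.

Let $p\ge1$ bound the degrees of the rates. Cut $[0,1]$ at all breakpoints, and split each piece into $4p^2$ equal \textit{phase intervals}. Markov's inequality~\cite{devore} states that a polynomial $f$ of degree at most $p$ on an interval of length $l$ satisfies $\sup|f'|\le(2p^2/l)\sup|f|$. Apply it repeatedly in the Taylor series about the center of a phase interval. On the disc of that interval, the polynomial extensions of the rates then satisfy $\sum_k(|\lambda_k|+|\mu_k|)\le eH\le3H$.

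Split each interval $[1-2^{-r},1-2^{-r-1}]$, $0\le r<h$, into four equal \textit{$z$-intervals}. Their discs lie in $\{|z|\le1-2^{-h-1}\}$.

A \textit{cell} is the product of a $z$-interval and two phase intervals. When the two phase intervals coincide, we cut the product along $s=t$ into two cells. There are polynomially many cells. Each is convex and has volume at least $1/M$. Let $\mathcal P_d$ be the space of matrix functions, of the size of the unknown at hand, whose entries are polynomials of total degree at most $d$ on each cell. Supremum norms below are essential suprema.

\begin{lemma}[Approximation of the Unknowns]\label{lem:approx}
For each unknown $\bY$ and each $d\ge1$, there is $\bY^\circ\in\mathcal P_d$ with $\|\bY-\bY^\circ\|_\infty\le M2^{-d}$.
\end{lemma}
\begin{proof}
We use a state-by-state moment ODE, as in \cite{yates,klu}. It serves only to prove a bound, and the algorithm never forms it.

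Start at time $s$ with class $j$ in service, empty buffers, and two row vectors $\bV_1=\bV_2=\bx$. Both vectors are multiplied by $\bX$ as time passes. A class-$i$ arrival replaces $\bV_1$ by $(\bV_1\be)\bv$. When a class-$i$ packet enters service, $\bV_2$ is replaced by the current $\bV_1$. Then $\bV_2(t)=\bx\bW(s,t)$. Stop the process at $\tau_k$.

Consider the array, indexed by queue states, of the expectations of $(\bV_1,\bV_2)$ on the event that the process is in that state and has not stopped. Between integer times, this array solves a linear ODE whose coefficients are affine in the rates. Use the norm that adds the maximum norms over the queue states. Every jump map is a contraction, and the generator of $\bX$ has norm at most $m$. So the coefficient matrix has norm at most $m+2\sum_k(|\lambda_k|+|\mu_k|)$, which is at most $m+6H$ on each disc. By \eqref{eq:growth}, the propagator satisfies $\|\bPhi(s,t)\|\le(1+t-s)^m$ for real $s\le t$.

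The row $\bx\bC_k^j(s,t)$ is obtained by applying $\bPhi(s,t)$ to a constant initial array. We then sum the $\bV_2$ components, multiplied by $\mu_J(t)$, over the busy states whose first $k$ buffers are empty.

Fix a cell, and let $s_1,t_1$ be the centers of its phase intervals. In the interior of the cell, the $n$-th term of the folded series is either zero or is obtained from
\[
\bPhi(s,t+n)=\bPhi(s,s_1)\,\bPhi(s_1,t_1+n)\,\bPhi(t_1+n,t+n),\qquad s_1\le t_1+n .
\]
The outer factors are forward or backward flows within one phase interval. They solve linear ODEs with polynomial coefficients. So they extend holomorphically to the discs, with norm at most $e^{m+6H}$ by Gr\"onwall's inequality. The middle factor has norm at most $(n+2)^m$. Summing against $z^n$ shows that $\widehat\bC_k^j$ extends from the cell to the product of its three discs, holomorphically and with bound $M$.

The same argument applies to $\widehat\by_0$ and $\widehat\brho_k$. Start idle at time $0$ with $\bx=\bv$, and do not stop. For $\by_0$, read $\bV_2$ in the idle state. For $\brho_k$, sum over the states whose first full buffer is $k$, with factor $\mu_J(t)$, reading $\bV_1$ if $k=i$ and $\bV_2$ otherwise.

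Let $\bY^\circ$ consist of the Taylor polynomials of degree $d$ about the centers of the discs. The radius of each disc is four times the half-length of its interval. Cauchy's estimates therefore bound the error by $M\sum_{n>d}\binom{n+2}{2}4^{-n}\le8M2^{-d}$.
\end{proof}

\subsection{Solving One Equation}
\begin{lemma}[Least-Squares Step]\label{lem:step}
There is a moderate $M$ with the following property. In \eqref{eq:stage}, let $\widetilde\bA$ and $\widetilde\bB$ be within $\eta$ of $\bA$ and $\bB$ in the supremum norm, where $2^{-d}\le\eta\le1/M$. Let $\widetilde\bY\in\mathcal P_d$ minimize the $L^2$ norm of the residual of the equation with coefficients $\widetilde\bA,\widetilde\bB$. Then $\widetilde\bY$ is unique, and $\|\widetilde\bY-\bY\|_\infty\le Md^3\eta$.
\end{lemma}
\begin{proof}
Write the exact equation as $\mathcal L\bY=\bA$, and let $\widetilde{\mathcal L}$ be the operator formed with $\widetilde\bB$. By Lemma~\ref{lem:res}, $\mathcal L^{-1}$ is the identity plus composition with $\bOm$. The domain has measure at most one. So on $L^2$ we have $\|\mathcal L^{-1}\|\le M_1$ and $\|\widetilde{\mathcal L}-\mathcal L\|\le M_1\eta$, with $M_1$ moderate. If $2M_1^2\eta\le1$, then $\|\widetilde{\mathcal L}^{-1}\|\le2M_1$. In particular, the minimizer is unique.

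By Lemma~\ref{lem:approx}, the residual
\[
\widetilde{\mathcal L}\bY^\circ-\widetilde\bA=\widetilde{\mathcal L}(\bY^\circ-\bY)+(\widetilde{\mathcal L}-\mathcal L)\bY+(\bA-\widetilde\bA)
\]
has norm at most $M_2\eta$, with $M_2$ moderate. The residual of $\widetilde\bY$ is no larger. Hence $\|\widetilde\bY-\bY^\circ\|_2\le4M_1M_2\eta$.

To pass to the supremum norm, let $f$ be a polynomial of degree at most $d$ on a closed cell. Apply Markov's inequality on the segments issuing from a point where $|f|$ is largest. It shows that $|f|\ge\frac12\|f\|_\infty$ on the copy of the cell scaled by $1/(4d^2)$ about that point. Therefore $\|f\|_\infty\le16d^3\,\mathrm{vol}^{-1/2}\|f\|_2$, where $\mathrm{vol}$ is the volume of the cell. Apply this to the entries of $\widetilde\bY-\bY^\circ$, and use Lemma~\ref{lem:approx} once more.
\end{proof}

\subsection{The Algorithm and Its Cost}
Given the degree $d$, the algorithm proceeds as follows.
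\begin{enumerate}
\item Approximate each primitive to within $2^{-d}$ by polynomials with rational coefficients on the cells. Approximate each $q$ in \eqref{eq:damp} to within $2^{-d}$ by a rational in $(0,1]$.
\item For each of the $N_0$ unknowns in turn, form $\widetilde\bA$ and $\widetilde\bB$ from the stored approximations. Solve the least-squares problem of Lemma~\ref{lem:step}. Round the coefficients of the solution, changing it by at most $2^{-d}$, and store it.
\item Form the approximations of $\widehat\by_0,\ldots,\widehat\by_N$. Evaluate them at $z=z_*$, $s=0$ and the given $t$, from the left in $z$ and from the right in $t$. Multiply by $1-z_*$, and take the sums and ratios that define the outputs.
\end{enumerate}

\textit{Accuracy.} Suppose that all stored functions have error at most $\eta$, where $2^{-d}\le\eta\le1/M$. The exact functions are bounded by $M$ and are $M$-Lipschitz in $z$, and each term involves a bounded number of operations. So $\widetilde\bA$ and $\widetilde\bB$ have error at most $M\eta$. By Lemma~\ref{lem:step}, the next stored function has error at most $Md^3\eta$. The final error is therefore at most
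\[
(Md^3)^{N_0+1}\,2^{-d}.
\]
This bound also holds at the evaluation point, because $\widehat\by_j$ is Lipschitz in $z$ and right-continuous in $t$. Both $\log M$ and $N_0$ are polynomially bounded and independent of $d$. Hence a polynomially bounded $d$ gives the required accuracy, and it keeps every intermediate error below the threshold of Lemma~\ref{lem:step}.

\textit{Cost.} In step 1, the exponentials need $O(H+d)$ Taylor terms. On each side of $s=t$, the entries of $\widehat\bX$ are polynomials of degree $O(m)$ in $s$, $t$, $z$ and $1/(1-z)$, with moderate integer coefficients. The function $1/(1-z)$ has a geometrically convergent expansion on each $z$-interval. The explicit formula for $\bom$ can be used because $1/(1-e^{-\ell_i})$ is moderate. So step 1 takes polynomial time.

Products, compositions and rational substitutions preserve piecewise polynomials with rational coefficients. A substitution only refines the partition in $z$, by $O(h)$ points. Thus $\widetilde\bA$ and $\widetilde\bB$ have polynomial size, and they are computed exactly. The normal equations form a rational linear system of polynomial size, whose entries are integrals of polynomials over boxes and triangular prisms. Such a system is solved exactly in polynomial time.

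Each solution is bounded by $M$ on its cells. By repeated use of Markov's inequality, its coefficients in coordinates normalized to the cell are at most $M2^{O(d\log d)}$. After rounding, every stored function therefore has a bit length bounded by one fixed polynomial. This proves the bound on the running time.

If the rates are constant, take $T=1/\sum_k(\lambda_k+\mu_k)$ and $H=1$. This gives the last statement of the theorem.\hfill$\square$

\end{document}
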